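# Minimax Extremile Regression under an Envelope Condition: Response-Dependent Bandwidths and Two Critical Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit theory of local linear extremile regression assumes that the joint density and its derivatives in the covariate are dominated by an envelope with more than two moments. We determine how much can be achieved under a condition of this type. We allow $d$ covariates, Hölder smoothness $\beta\le2$, and any envelope with a finite first moment, subject to a normalization on a compact interval. We find the pointwise minimax risk up to constants that depend neither on the sample size $n$ nor on the level $\tau$. The result covers all $\tau\ge1/\sqrt2$, and all $\tau\ge1/2$ for nonnegative responses.

Two moments of the upper tail of the envelope are critical. For $d=1$ and $\beta=2$, the rate $n^{-2/5}$ is attainable at a fixed level if and only if the moment of order $5/3$ is finite. The risk is $O((1-\tau)^{-3/5}n^{-2/5})$ uniformly in the level if and only if the moment of order $5$ is finite. The optimal estimators give each observation a bandwidth that increases with its response. If both tails of the envelope have a moment of order $5/3$, an undersmoothed estimator of this kind is asymptotically normal at every fixed level, even when the response has infinite variance.

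**Keywords:** Extremiles; Heavy tails; Infinite variance; Minimax lower bounds; Variable bandwidth.

## 1 Introduction

Regression extremiles describe the effect of covariates $X\in\mathbb R^d$ on the tails of a response $Y$. Write $F(\cdot|x)$ for the distribution function of $Y$ given $X=x$, and put $r(\tau)=\log(1/2)/\log\tau$. The conditional extremile of order $\tau\in(0,1)$ is

$$
\xi_\tau(x)=\int_0^1F^{-1}(t|x)\,dK_\tau(t),\qquad 
K_\tau(t)=\begin{cases}1-(1-t)^{r(1-\tau)}&\text{if }\tau\le1/2,\\ t^{r(\tau)}&\text{if }\tau\ge1/2.\end{cases}\tag{1}
$$

It equals the conditional mean at $\tau=1/2$. When $r(\tau)$ is an integer, it is the expected maximum of $r(\tau)$ independent responses. Extremiles were introduced by Daouia *et al.* [2], who developed their regression version in [3].

For $d=1$ and fixed $\tau$, Theorem 1 of [3] gives the asymptotic normality of a local linear estimator, at rates approaching $n^{-2/5}$. Its assumption (C1) on the joint density $f$ is that, for $u$ near $x$,

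$$
f(u,y)+|\partial_uf(u,y)|+|\partial^2_{uu}f(u,y)|\le h(y),\qquad\int(1+|y|^{2+\delta})h(y)\,dy<\infty.\tag{2}
$$

The moment condition excludes tail indices of $1/2$ or more. Yet the estimated indices in the insurance application of [3] reach $0.65$. No lower bound is given there.

The same barrier appears in related work. Dombry *et al.* [5] obtain minimax rates for conditional distributions in Wasserstein distance, and hence bounds for probability-weighted moments. Their smoothness assumption is weaker than (2), but their tail condition forces a finite variance. The kernel estimator of the conditional tail expectation in El Methni *et al.* [7] needs a tail index below $1/2$. Mukerjee [10] studies nearest neighbor regression with infinite variance, including stable limits. Recently, Schötz [11] retained the classical regression rate with fewer than two moments, for a robust power mean in place of the mean. Even without covariates, a moment of order $m<2$ only allows the rate $n^{-(1-1/m)}$ for the mean (Devroye *et al.* [4]).

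This paper finds the limits of extremile regression under envelope conditions such as (2), and the second moment turns out not to be one of them. Our contributions are:

(i) the minimax risk, up to constants, at every sample size and upper level, under the conditions listed in the abstract (Theorem 2);

(ii) the identification of two critical moments, of orders $5/3$ and $5$ in the setting of (2), and explicit rates for Pareto-type envelopes (Corollaries 2 and 3);

(iii) a studentized central limit theorem at every fixed level and in every dimension, which needs only the first critical moment (Theorem 1);

(iv) a proof that estimators using only the responses in one window cannot reach the classical rate without a second moment (Proposition 1).

The mechanism is that (2) controls smoothness separately for each response value. Large responses are rare, so they can be collected from a wide neighborhood at little cost in bias. We are not aware of earlier results that exploit this, even for the mean. The ingredients have precedents. The weights are of Horvitz–Thompson type [9], and observation-specific bandwidths are classical in density estimation (Abramson [1]). A decomposition by size produces a similar competition between a dimensional rate and a moment rate in Fournier and Guillin [8]. The lower bounds use Le Cam's two-point method, as in Donoho and Liu [6].

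Section 2 defines the model. Section 3 treats fixed levels and Section 4 treats all upper levels simultaneously. Section 5 lists what remains open. The proofs are in the supplement that follows the references.

## 2 Class of regression models

Fix $x\in\mathbb R^d$ and $\beta\in(0,2]$, and let $U=x+[-1/2,1/2]^d$. For $\beta\le1$, let $\|g\|_\beta$ be the larger of the supremum norm and the $\beta$-Hölder seminorm of $g$ on $U$. For $\beta>1$, let it be the largest of the supremum norms of $g$ and $\nabla g$ and the $(\beta-1)$-Hölder seminorm of $\nabla g$.

**Definition 1.** *Let $M\ge1$, and let $h\ge0$ be measurable with $\int(1+|y|)h(y)\,dy\le M$. The class $\mathcal P$ consists of the laws of $(X,Y)$ that have a density $f$ on $U\times\mathbb R$ such that*

$$
\|f(\cdot,y)\|_\beta\le h(y)\ \text{ for all }y,\qquad f_X(x)=\int f(x,y)\,dy\ge1/M.
$$

After a rescaling of $X$, condition (2) with $f_X(x)>0$ is a special case, with $d=1$ and $\beta=2$. Smooth location-scale models with Student $t_\nu$ errors, $\nu>1$, belong to such a class with $h(y)=C(1+|y|)^{-1-\nu}$.

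We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The minimax risk is

$$
R_{n,\tau}=\inf_T\sup_{P\in\mathcal P}\mathbb E_P|T-\xi_\tau(x)|,
$$

where $T$ ranges over all estimators. Our results on this risk use the following normalization:

(H) $\;2\le h(y)\le M$ for $0\le y\le3$.

It leaves room in $\mathcal P$ for the bulk of a distribution and does not restrict the tails. Three exponents recur throughout:

$$
\kappa=\frac{\beta}{2\beta+d},\qquad p=\frac{2\beta+d}{\beta+d}=\frac1{1-\kappa},\qquad q=\frac{2\beta+d}{d}=\frac1{1-2\kappa}.
$$

Always $1<p<2$. In the setting of (2), $(\kappa,p,q)=(2/5,\,5/3,\,5)$. Finally, $L$ denotes a bounded symmetric density supported in $[-1/2,1/2]^d$, and $L_b(u)=b^{-d}L((u-x)/b)$.

## 3 Estimation at fixed levels

### 3.1 Kernel smoothing with response-dependent bandwidths

Suppose that an observation with response $y$ is given the bandwidth $b_nw(y)$. The bias of a kernel mean is then governed by $\int|y|w^\beta h$, and its variance by $\int y^2w^{-d}h$. The two integrands agree when $w(y)=|y|^{1/(\beta+d)}$, and both then equal $|y|^ph(y)$. We therefore set

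$$
w(y)=(1+|y|)^{1/(\beta+d)},\qquad W_i=L_{b_nw(Y_i)}(X_i)\,\mathbb 1\{b_nw(Y_i)\le1\},\qquad\widetilde F(y)=\frac{\sum_iW_i\mathbb 1\{Y_i\le y\}}{\sum_iW_i}.
$$

Let $\widetilde\xi_\tau(x)$ be the extremile (1) of $\widetilde F$, or zero if all weights vanish. This explicit L-statistic needs no pilot estimator and no knowledge of $h$. Put $J_\tau=K_\tau'$ and

$$
\psi_0(y)=\int_0^yJ_\tau(F(z|x))\,dz,\qquad\psi=\psi_0-\int\psi_0\,dF(\cdot|x).
$$

Define $\widetilde\psi$ in the same way from $\widetilde F$, and let $\widetilde v=\sum_iW_i^2\widetilde\psi(Y_i)^2/(\sum_iW_i)^2$.

**Theorem 1.** *Fix $\tau\in(0,1)$. Suppose that $\int|y|^ph(y)\,dy<\infty$ and $nb_n^d\to\infty$.*

*(i) If $nb_n^{2\beta+d}=O(1)$, then $\sqrt{nb_n^d}\,\{\widetilde\xi_\tau(x)-\xi_\tau(x)\}=O_{\mathbb P}(1)$ uniformly over $\mathcal P$.*

*(ii) If $nb_n^{2\beta+d}\to0$, then under each law in $\mathcal P$,*

$$
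\sqrt{nb_n^d}\,\{\widetilde\xi_\tau(x)-\xi_\tau(x)\}\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{\|L\|_2^2}{f_X(x)}\,\mathbb E\left[\frac{\psi(Y)^2}{w(Y)^d}\,\Big|\,X=x\right],
$$

*and $\{\widetilde\xi_\tau(x)-\xi_\tau(x)\}/\sqrt{\widetilde v}\xrightarrow{d}\mathcal N(0,1)$.*

In the setting of (2), the bandwidth grows like the cube root of the response. We recover the rate of [3] with $2+\delta$ replaced by $5/3$, for a different estimator and with a different variance. Heavier tails can be handled by using less of the smoothness.

**Corollary 1.** *Fix $\tau\in(0,1)$, and suppose that $\int|y|^mh(y)\,dy<\infty$ for some $m\in(1,p]$. Then Theorem 1 holds with $\beta$ replaced by $\beta'=d(m-1)/(2-m)$. In particular, the choice $b_n=n^{-1/(2\beta'+d)}$ gives an error $O_{\mathbb P}(n^{-(1-1/m)})$, uniformly over $\mathcal P$.*

Corollary 3 below shows that the exponent $1-1/m$ cannot be increased.

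### 3.2 Estimators based on a single window

Let $U_b=x+[-b/2,b/2]^d$, for a deterministic $b\in(0,1]$. A *window estimator* is any function of the responses whose covariates fall in $U_b$. Examples are the uniform-kernel plug-in estimator and its trimmed, median-of-means or tail-extrapolated versions. Let $R^{\rm win}_{n,\tau}$ be the infimum of the maximal risk over all $b$ and all window estimators.

**Proposition 1.** *Assume (H) and fix $\tau\ge1/2$.*

*(i) If $\int_0^\infty y^2h(y)\,dy=\infty$, then $n^\kappa R^{\rm win}_{n,\tau}\to\infty$. The same holds for estimators that use, in any manner, only the pairs $(X_i,Y_i)$ in a window of width $O(n^{-1/(2\beta+d)})$.*

*(ii) If $h(y)\asymp(1+y)^{-1-1/\gamma}$ on $[0,\infty)$ with $1/2<\gamma<1$, then for some $c>0$,*

$$
R^{\rm win}_{n,\tau}\ge c\,n^{-\beta(1-\gamma)/\{\beta+d(1-\gamma)\}}.
$$

For $d=1$, $\beta=2$ and $\gamma$ just below $3/5$, window estimators are thus limited to about $n^{-1/3}$. With both tails of this order, Theorem 1 gives $n^{-2/5}$.

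## 4 Minimax risk at all levels

### 4.1 The accuracy equation

From now on $\tau\ge1/2$, and $\tau$ may depend on $n$. Lower levels follow by changing the sign of $Y$. Write $r=r(\tau)\asymp(1-\tau)^{-1}$ and $k=n/r$. For $t>0$, define

$$
B_k(t)=\min\left\{1,\ (t/k)^{1/(\beta+d)},\ (t^2/k)^{1/d}\right\},
$$

$$
\Psi_k(t)=tB_k(t)^\beta=\min\left\{t,\ k^{1-p}t^p,\ k^{(1-q)/2}t^q\right\}.
$$

Under (H), the function

$$
\Lambda(\varepsilon)=r\int_\varepsilon^\infty\Psi_k(y/\varepsilon)\,h(y)\,dy\tag{3}
$$

is continuous on $(0,\infty)$, strictly decreasing where positive, and has limits $\infty$ and $0$. We let $\varepsilon_{n,\tau}$ be the unique solution of $\Lambda(\varepsilon)=1$.

### 4.2 Estimation procedure and main results

Put $\phi(v)=1-(1-v)_+^r$ for $v\ge0$. By (1), $\xi_\tau(x)=\xi^+-\xi^-$, where

$$
\xi^+=\int_0^\infty\phi(1-F(y|x))\,dy,\qquad\xi^-=\int_{-\infty}^0F(y|x)^r\,dy.
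$$

With $\varepsilon=\varepsilon_{n,\tau}$, $b(y)=B_k(y/\varepsilon)$ and $b_0=n^{-1/(2\beta+d)}$, set

$$
V_i=L_{b(Y_i)}(X_i)\,\mathbb 1\{\varepsilon<Y_i\le k\varepsilon\},\qquad\widehat\theta=\max\Big\{\frac1M,\ \frac1n\sum_iL_{b_0}(X_i)\Big\}.
$$

We estimate $\xi^+$ by

$$
\widehat\xi^+=\int_\varepsilon^\infty\phi\Big(\frac1{n\widehat\theta}\sum_iV_i\,\mathbb 1\{Y_i>y\}\Big)dy.\tag{4}
$$

**Theorem 2.** *Assume (H). Suppose either that $\tau\ge1/\sqrt2$, or that $\tau\ge1/2$ and $h=0$ on $(-\infty,0)$. There are constants $c,C>0$, depending only on $\beta$, $d$ and $M$, such that for all $n\ge1$,*

$$
c\,\varepsilon_{n,\tau}\le R_{n,\tau}\le C\,\varepsilon_{n,\tau}.
$$

*The lower bound holds for every $\tau\ge1/2$, even if $X$ is known to be uniform on $U$. It also holds in probability: every estimator errs by at least $c\,\varepsilon_{n,\tau}$ with probability at least $1/3$ under some law in $\mathcal P$.*

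For nonnegative responses, the upper bound is attained by (4). Otherwise we subtract an estimator of $\xi^-$, given in the proof. Thus, in the range $\tau\ge1/\sqrt2$ of Corollary 1 in [3], a first moment is all that is needed of the lower tail. For the upper tail there are two thresholds.

**Corollary 2.** *In the setting of Theorem 2:*

*(i) $R_{n,\tau}\ge c\min\{1,\ r^{1/p}n^{-\kappa}\}$ for all $n$ and $\tau$.*

*(ii) For fixed $\tau$, $R_{n,\tau}\asymp n^{-\kappa}$ if $\int_0^\infty y^ph(y)\,dy<\infty$, and $n^\kappa R_{n,\tau}\to\infty$ otherwise.*

*(iii) $R_{n,\tau}=O(r^{1/p}n^{-\kappa})$ uniformly in $n$ and $\tau$ if and only if $\int_0^\infty y^qh(y)\,dy<\infty$.*

### 4.3 Pareto-type envelopes

The $\tau$th extremile of a Pareto law with tail index $\gamma<1$ has order $r^\gamma$. We express the risk on this scale.

**Corollary 3.** *In the setting of Theorem 2, let $h(y)\asymp(1+y)^{-1-1/\gamma}$ on $[0,\infty)$, with $0<\gamma<1$. Uniformly in $n$ and $\tau$ such that $k\ge1$,*

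$$
\frac{R_{n,\tau}}{r^\gamma}\asymp\begin{cases}
k^{-(1-\gamma)}&\text{if }\gamma>1/p,\\
k^{-\kappa}\{\log(ek)\}^\gamma&\text{if }\gamma=1/p,\\
k^{-\kappa}&\text{if }1/q<\gamma<1/p,\\
k^{-\kappa}\{\log(e\min(r,k))\}^\gamma&\text{if }\gamma=1/q,\\
\min\{r^{1/q-\gamma}k^{-\kappa},\ k^{-\gamma\beta/d}\}&\text{if }\gamma<1/q.
\end{cases}
$$

*For $k\le1$, $R_{n,\tau}\asymp r^\gamma$.*

For $d=1$ and $\beta=2$, the relative rate $\{n(1-\tau)\}^{-2/5}$ therefore holds at all levels with $k\ge1$ exactly when $1/5<\gamma<3/5$. Nothing changes at $\gamma=1/2$. For $\gamma>1/p$, the rate involves neither $d$ nor $\beta$, and at $\tau=1/2$ it is the familiar rate for a heavy-tailed mean without covariates.

## 5 Concluding remarks

Under an envelope condition, the need for a finite variance comes from using one window for all responses. Once the bandwidth may depend on the response, the attainable accuracy is given by the single equation $\Lambda(\varepsilon)=1$.

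Several questions remain. The estimator behind Theorem 2 depends on $h$, and we have not studied adaptation to it. We have not sought sharp constants. The upper bound uses a nonnegative kernel, which restricts it to $\beta\le2$. For real-valued responses and $1/2\le\tau<1/\sqrt2$, we have only Theorem 1, Corollary 1 and the lower bounds. Finally, we assume no regular variation, so our lower bounds do not apply to the extrapolation model of Section 4 in [3]. The last statement of Corollary 3 shows that some such model is needed when $n(1-\tau)$ stays bounded.

# Supplementary Material

## A Proofs

Write $F=F(\cdot|x)$, $S=1-F$ and $\theta=f_X(x)\in[1/M,M]$. Unless stated otherwise, the constants $c$ and $C$ depend only on $\beta$, $d$, $M$ and $L$. Taylor's formula and the symmetry of $L$ give, for $0<b\le1$,

$$
\left|\int L_b(u)f(u,y)\,du-f(x,y)\right|\le Cb^\beta h(y).\tag{A.1}
$$

**Proof of Theorem 1.** Here $C$ may also depend on $\tau$, on $\int|y|^ph$ and on $\sup_nnb_n^{2\beta+d}$. Put $\delta_n=(nb_n^d)^{-1/2}$ and $\mathbb M_n\chi=n^{-1}\sum_iW_i\chi(Y_i)$.

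Let $|\chi(y)|\le1+|y|$. We use (A.1) where $b_nw(y)\le1$, and $f\le h$ elsewhere. Since $(1+|y|)w^\beta=(1+|y|)^2w^{-d}=(1+|y|)^p$, we obtain

$$
\Big|\mathbb E\mathbb M_n\chi-\theta\int\chi\,dF\Big|\le Cb_n^\beta,\qquad\mathbb E[W_1^2\chi(Y_1)^2]\le Cb_n^{-d}.\tag{A.2}
$$

As $b_n^\beta\le C\delta_n$, it follows that

$$
\Big\|\mathbb M_n\chi-\theta\int\chi\,dF\Big\|_{L^2}\le C\delta_n.\tag{A.3}
$$

In particular, $\mathbb M_n1-\theta\to0$ in probability, uniformly over $\mathcal P$.

There is $\nu\in(1,2]$ such that $J_\tau$ is $(\nu-1)$-Hölder on $[0,1]$. Expanding $\widetilde\xi_\tau(x)-\xi_\tau(x)=-\int\{K_\tau(\widetilde F)-K_\tau(F)\}\,dy$ and applying Fubini's theorem gives

$$
\left|\widetilde\xi_\tau(x)-\xi_\tau(x)-\frac{\mathbb M_n\psi}{\mathbb M_n1}\right|\le C\int|\widetilde F(y)-F(y)|^\nu\,dy.\tag{A.4}
$$

Let $\chi_y(z)=\mathbb 1\{z\le y\}-F(y)$, so that $\widetilde F(y)-F(y)=\mathbb M_n\chi_y/\mathbb M_n1$. Markov's inequality, applied to $F(y)$ for $y<0$ and to $S(y)$ for $y\ge0$, shows that $|\chi_y(z)|\le C(1+|z|)/(1+|y|)$. By (A.3),

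$$
\mathbb E\int|\mathbb M_n\chi_y|^\nu\,dy\le C\delta_n^\nu\int(1+|y|)^{-\nu}dy=o(\delta_n).
$$

The right side of (A.4) is thus $o_{\mathbb P}(\delta_n)$, uniformly over $\mathcal P$. Since $|\psi(y)|\le C(1+|y|)$ and $\int\psi\,dF=0$, part (i) follows from (A.3).

For (ii), let $\zeta_i=W_i\psi(Y_i)/(n\delta_n)$. By (A.2), $\sum_i\mathbb E\zeta_i=O(b_n^\beta/\delta_n)\to0$. Dominated convergence, with dominating function $C(1+|y|)^ph(y)$, gives

$$
\sum_i\mathbb E\zeta_i^2=b_n^d\,\mathbb E[W_1^2\psi(Y_1)^2]\to\|L\|_2^2\int\psi^2w^{-d}f(x,y)\,dy=\theta^2\sigma^2.
$$

Moreover, $|\zeta_i|\le C\delta_n(1+|Y_i|)$. Hence, for each $\eta>0$,

$$
\sum_i\mathbb E[\zeta_i^2;\,|\zeta_i|>\eta]\le C\int_{1+|y|>\eta/(C\delta_n)}(1+|y|)^ph(y)\,dy\to0.
$$

Lindeberg's theorem and (A.4) give the first limit. The Lindeberg condition also implies $\sum_i\zeta_i^2\to\theta^2\sigma^2$ in probability.

By (A.3), $\widetilde F\to F$ pointwise in probability, and therefore uniformly, since $F$ is continuous. Also $\int|y|\,d\widetilde F=O_{\mathbb P}(1)$ and $\int\psi\,d\widetilde F=o_{\mathbb P}(1)$. Consequently $\sup_y|\widetilde\psi(y)-\psi(y)|/(1+|y|)=o_{\mathbb P}(1)$. By (A.2), $(n\delta_n)^{-2}\sum_iW_i^2(1+|Y_i|)^2=O_{\mathbb P}(1)$, and so $\widetilde v/\delta_n^2\to\sigma^2$ in probability. Finally, $\sigma>0$ because $\psi$ is strictly increasing on $\{0<F<1\}$. ∎

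**Proof of Corollary 1.** We have $0<\beta'\le\beta$, so $\|\cdot\|_{\beta'}\le C\|\cdot\|_\beta$. The exponents attached to $\beta'$ are $p'=m$ and $\kappa'=1-1/m$. Apply Theorem 1 with the envelope $Ch$. ∎

All our lower bounds come from the following construction.

**Lemma A.1.** *Assume (H) and let $\tau\ge1/2$. Let $g(y)$ and $a(u,y)$ vanish for $y<2$, with $a(u,y)=0$ wherever $g(y)=0$. Suppose that, for all $u\in U$ and all $y$,*

$$
0\le g\le h,\quad\int g\le\frac1r,\quad a(u,\cdot)\ge-g,\quad a(x,\cdot)\ge0,\quad\int|a(u,z)|\,dz\le\frac1r,\quad\|a(\cdot,y)\|_\beta\le C_0h(y).
$$

*Put $c_0=\min\{1/4,1/(C_0M)\}$ and $m_j=g/4+jc_0a$. For $j=0,1$, let $P_j$ have the density*

$$
f_j(u,y)=m_j(u,y)+\Big\{1-\int m_j(u,z)\,dz\Big\}\mathbb 1_{[0,1]}(y),\qquad u\in U.
$$

*Then $P_0,P_1\in\mathcal P$, and their extremiles at $x$ differ by at least*

$$
\Delta=\frac{c_0r}4\int y\,a(x,y)\,dy.
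$$

*Suppose also that $\int_V\int a^2/g\,dy\,du\le1/n$ for some measurable $V\subset U$. Then any estimator that uses only the pairs with $X_i\in V$ errs by at least $\Delta/2$ with probability at least $1/3$, under $P_0$ or $P_1$.*

**Proof.** We have $m_j\ge0$ and $\int m_j(u,z)\,dz\le1/(2r)$. So $f_j$ is a density, under which $X$ is uniform on $U$. Note that (H) forces $M\ge6$. For $y\ge2$, $\|f_j(\cdot,y)\|_\beta\le(1/4+1/M)h(y)\le h(y)$. For $y\in[0,1]$, $\|f_j(\cdot,y)\|_\beta\le1+c_0C_0M\le2$. Hence $P_j\in\mathcal P$.

The conditional survival functions at $x$ satisfy $S_1\ge S_0$ everywhere, and $S_1(y)\le1/(2r)$ for $y\ge1$. On $[0,1/(2r)]$ we have $\phi'\ge r/2$. The extremiles therefore differ by at least

$$
\frac r2\int_1^\infty(S_1-S_0)\,dy=\frac{c_0r}2\int(y-1)a(x,y)\,dy\ge\Delta.
$$

Since $f_0\ge3/4$ on $[0,1]$ and $(\int a\,dy)^2\le\int a^2/g\,dy$, we have for each $u$

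$$
\int\frac{(f_1-f_0)^2}{f_0}\,dy\le\Big(4+\frac43\Big)c_0^2\int\frac{a^2}g\,dy\le\frac13\int\frac{a^2}g\,dy.
$$

Replace each pair with $X_i\notin V$ by a blank symbol. The $\chi^2$ divergence between the resulting laws of one observation is at most $1/(3n)$. The total variation distance between the laws of the sample is then at most $\frac12(e^{1/3}-1)^{1/2}<1/3$. The two error probabilities of any test thus add up to at least $2/3$, which proves the last claim. ∎

**Proof of Proposition 1.** Fix $b$. Take a smooth $\varphi_0$ supported in $(-1/2,1/2)^d$, with $|\varphi_0|\le1$, $\varphi_0(0)=1$ and $\int\varphi_0=0$. Apply Lemma A.1 with

$$
g=r^{-1}\mathbb 1_{[2,3]},\qquad a(u,y)=b^\beta\varphi_0((u-x)/b)\,g(y).
$$

Because $\int\varphi_0=0$, the responses in the window have the same law under $P_0$ and $P_1$. Every window estimator thus has maximal risk at least $cb^\beta$.

Next put $N=\max(nb^d,1)$, and let $t_N\ge2$ solve $\int_2^\infty\min(1,y/t_N)^2h(y)\,dy=1/N$. Apply Lemma A.1 with

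$$
V=U_b,\qquad g=\frac{h\,\mathbb 1_{[2,\infty)}}{rM},\qquad a(u,y)=g(y)\min(1,y/t_N).
$$

Then $\int_V\int a^2/g\le b^d/N\le1/n$. Since $y\ge t_N\min(1,y/t_N)$, any estimator that uses only the pairs in the window has maximal risk at least

$$
c\,\frac{t_N}N=\frac c{\sqrt N}\left(\int_2^\infty\min(t_N,y)^2h(y)\,dy\right)^{1/2}.\tag{A.5}
$$

For (i), suppose that the risk is $O(n^{-\kappa})$ along a subsequence. Then $b=O(n^{-1/(2\beta+d)})$, by the first bound for window estimators and by assumption in the other case. So $N=O(n^{2\kappa})$. As $t_N/N\ge2/N$, we must have $N\to\infty$. Then $t_N\to\infty$ and the integral in (A.5) diverges, a contradiction.

For (ii), $t_N\asymp N^\gamma$. It remains to minimize $b^\beta+N^{\gamma-1}$ over $b$. ∎

Two elementary lemmas prepare the proof of Theorem 2.

**Lemma A.2.** *Assume (H). For $A>0$,*

$$
\Lambda(Ak^{-\kappa})=r\int_{Ak^{-\kappa}}^\infty\min\left\{k^\kappa\frac yA,\ \Big(\frac yA\Big)^p,\ \Big(\frac yA\Big)^q\right\}h(y)\,dy.\tag{A.6}
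$$

*Moreover, $\varepsilon_{n,\tau}\ge\min\{1,\varepsilon_0\}$, where $\varepsilon_0=r^{1/q}k^{-\kappa}=r^{1/p}n^{-\kappa}$.*

**Proof.** Formula (A.6) follows from $p(1-\kappa)=q(1-2\kappa)=1$. Take $A=\min(k^\kappa,r^{1/q})$. For $y\in[2,3]$, the minimum in (A.6) is at least $1/r$. Hence $\Lambda(\min\{1,\varepsilon_0\})\ge2$. ∎

**Lemma A.3.** *Let $\phi'$ be the right derivative of $\phi$. For $u,v\ge0$, put $D(u,v)=\phi(u)+\phi'(u)(v-u)-\phi(v)$. Then $0\le D(u,v)\le r|v-u|$ and, for $u>0$,*

$$
|\phi(v)-\phi(u)|\le\frac{\phi(u)}u\,|v-u|\le\sqrt{r/u}\,|v-u|.\tag{A.7}
$$

*If $r\ge2$ or $u\le1/2$, then, with an absolute constant $C$,*

$$
D(u,v)\le C\,\frac{(v-u)^2}{(u+1/r)^2}.\tag{A.8}
$$

**Proof.** The first claims hold because $\phi$ is concave, $\phi(0)=0$, $0\le\phi'\le r$ and $\phi(u)\le\min(ru,1)$.

Let $r\ge2$. For almost every $z\ge0$, $|\phi''(z)|\le e^2r^2e^{-rz}\le C(z+1/r)^{-2}$. This gives (A.8) when $v\ge u/2$. When $v<u/2$, combine $D\le r^2(v-u)^2$ with $D\le1\le4(v-u)^2/u^2$.

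Now let $r<2$ and $u\le1/2$. If $v\le3/4$, use $|\phi''|\le8$ on $[0,3/4]$. Otherwise $D\le2|v-u|\le8(v-u)^2$. Since $u+1/r\le3/2$, (A.8) follows. ∎

**Proof of Theorem 2.** Write $\varepsilon=\varepsilon_{n,\tau}$. Inside integrals, abbreviate $t=y/\varepsilon$, $b=B_k(t)$ and $\Psi=\Psi_k(t)=tb^\beta$. By definition,

$$
\int_\varepsilon^\infty\Psi h\,dy=\frac1r,\qquad kb^{\beta+d}\le t,\qquad kb^d\le t^2.\tag{A.9}
$$

*Step 1: the lower bound.* Let $y_*=\max(\varepsilon,2)$. Take a smooth $\varphi$ supported in $(-1/2,1/2)^d$, with $0\le\varphi\le1=\varphi(0)$. For $y\ge y_*$, set

$$
g(y)=\frac{kb^{\beta+d}}t\,h(y),\qquad a(u,y)=b^\beta\varphi\Big(\frac{u-x}b\Big)h(y),
$$

and let both vanish for $y<y_*$. By (A.9), $g\le h$ and $g\le\Psi h$. Since $t\ge1$, also $0\le a\le\Psi h$. Since $b\le1$, $\|a(\cdot,y)\|_\beta\le C_0h(y)$ with $C_0=C_0(\beta,d)$. Finally,

$$
\int_U\int\frac{a^2}g\,dy\,du\le\int_{y_*}^\infty\frac{b^{2\beta+d}\,t}{kb^{\beta+d}}\,h\,dy=\frac1k\int_{y_*}^\infty\Psi h\,dy\le\frac1n.
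$$

Lemma A.1 therefore applies with $V=U$ and $\Delta=(c_0\varepsilon/4)\,r\int_{y_*}^\infty\Psi h$.

If $\varepsilon\ge2$, then $r\int_{y_*}^\infty\Psi h=1$. If $\varepsilon<2$, then (H) gives

$$
\int_\varepsilon^2\Psi h\le M\Psi_k(2/\varepsilon)\le\frac M2\int_2^3\Psi h,
$$

so $r\int_{y_*}^\infty\Psi h\ge1/(1+M/2)$. This proves all the claims about the lower bound.

*Step 2: bias.* We first replace $\widehat\theta$ by $\theta$ in (4). Put

$$
\check S(y)=\frac1{n\theta}\sum_iV_i\mathbb 1\{Y_i>y\},\qquad\check\xi=\int_\varepsilon^\infty\phi(\check S(y))\,dy.
$$

The mean of $\check S(y)$ is $\bar S(y)=\int_y^\infty\bar g(z)\,dz$, where

$$
\bar g(y)=\theta^{-1}\mathbb 1\{\varepsilon<y\le k\varepsilon\}\int L_{b(y)}(u)f(u,y)\,du\le Mh(y).
$$

For every $y>\varepsilon$ we have $|\bar g(y)-f(x,y)/\theta|\le Cb^\beta h(y)$. This follows from (A.1) if $y\le k\varepsilon$, and from $b=1$ otherwise. As $\phi\le1$ and $\phi$ is $r$-Lipschitz, (A.9) yields

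$$
\Big|\xi^+-\int_\varepsilon^\infty\phi(\bar S)\,dy\Big|\le\varepsilon+Cr\int_\varepsilon^\infty yb^\beta h\,dy\le C\varepsilon.\tag{A.10}
$$

*Step 3: the linear term.* For $1<t\le k$, one of the two inequalities in (A.9) is an equality. Hence $b^{-d}\le kt^{-2}(1+\Psi)$. Since $V_i\le Cb(Y_i)^{-d}$, any measurable $\chi$ satisfies

$$
\operatorname{Var}\Big(\frac1{n\theta}\sum_iV_i\chi(Y_i)\Big)\le\frac{C\varepsilon^2}r\int\frac{\chi(y)^2}{y^2}(1+\Psi)\,\bar g\,dy.\tag{A.11}
$$

Note also that $\int\Psi\bar g\le M/r$. Now decompose

$$
\check\xi-\int_\varepsilon^\infty\phi(\bar S)\,dy=\int_\varepsilon^\infty\phi'(\bar S)(\check S-\bar S)\,dy-\int_\varepsilon^\infty D(\bar S,\check S)\,dy.\tag{A.12}
$$

The first term on the right is the centered version of the sum in (A.11), with $\chi(y)=\int_\varepsilon^y\phi'(\bar S(z))\,dz$. The function $\phi'\circ\bar S$ is nondecreasing, so $0\le\chi(y)\le y\,\phi'(\bar S(y))$. Also $\phi'\le r$ and $\int_\varepsilon^\infty\phi'(\bar S)\bar g\,dy=\phi(\bar S(\varepsilon))\le1$. The variance of this term is thus at most

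$$
\frac{C\varepsilon^2}r\Big(r\int\phi'(\bar S)\,\bar g+r^2\int\Psi\bar g\Big)\le C\varepsilon^2.
$$

*Step 4: the remainder.* Taking $\chi=\mathbb 1_{(y,\infty)}$ in (A.11) gives

$$
\operatorname{Var}\check S(y)\le\frac{C\varepsilon^2}{ry^2}\Big(\bar S(y)+\frac1r\Big).\tag{A.13}
$$

If $r\ge2$ or $\bar S(y)\le1/2$, then (A.8) and (A.13) give $\mathbb ED(\bar S(y),\check S(y))\le C\varepsilon^2/y^2$. The integral of this bound over $y>\varepsilon$ is $C\varepsilon$.

It remains to treat $r<2$ and $\bar S(y)>1/2$. Then $y<2M^2$, because $\bar S(y)\le M^2/y$. We use $\mathbb ED\le2\{\operatorname{Var}\check S(y)\}^{1/2}$. For $y\ge1$, this is at most $C\varepsilon$ by (A.13). If $\varepsilon<1$, then (H) gives $\Psi_k(1/\varepsilon)\le\int_1^2\Psi h\le1$. So $(1+\Psi)\bar g\le2M^2$ on $(\varepsilon,1)$, and (A.11) yields

$$
\operatorname{Var}\check S(y)\le C\varepsilon^2\Big(\int_y^1z^{-2}dz+1\Big)=\frac{C\varepsilon^2}y\qquad(\varepsilon<y<1).
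$$

As $y^{-1/2}$ is integrable at zero, this case also contributes at most $C\varepsilon$. With (A.10) and (A.12), we conclude that $\mathbb E|\check\xi-\xi^+|\le C\varepsilon$.

*Step 5: the design density.* Let $\lambda=\theta/\widehat\theta$, so that $0<\lambda\le M^2$. By (A.1) and the usual variance bound, $\mathbb E|\lambda-1|\le Cn^{-\kappa}$. By (A.7), $|\phi(\lambda v)-\phi(v)|\le|\lambda-1|\phi(v)$. Therefore

$$
|\widehat\xi^+-\check\xi|\le|\lambda-1|\,\check\xi\le M^2|\check\xi-\xi^+|+|\lambda-1|\,\xi^+.
$$

For $y\ge n^\kappa\varepsilon$ we have $b^\beta\ge B_n(n^\kappa)^\beta=n^{-\kappa}$, because $k\le n$. By (A.9),

$$
\xi^+\le n^\kappa\varepsilon+Mr\int_{n^\kappa\varepsilon}^\infty yh\,dy\le(1+M)\,n^\kappa\varepsilon.
$$

Hence $\mathbb E|\widehat\xi^+-\xi^+|\le C\varepsilon$. This completes the proof when $h=0$ on $(-\infty,0)$.

*Step 6: the negative part, for $r\ge2$.* By Lemma A.2, it suffices to estimate $\xi^-$ with risk $C\min\{1,\varepsilon_0\}$. Put $H(y)=M\int_{-\infty}^yh$. Then $F\le H$ and $\xi^-\le\int_{-\infty}^0H\le M^2$. If $\varepsilon_0\ge1$, estimate $\xi^-$ by zero. Otherwise, split the integral at $-2M^2$.

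For $y\le-2M^2$ we have $H(y)\le1/2$. Let $\widehat F(y)$ be $(n\widehat\theta)^{-1}\sum_iL_{b_0}(X_i)\mathbb 1\{Y_i\le y\}$, clipped to $[0,H(y)]$. Then $\mathbb E|\widehat F(y)-F(y)|\le Cn^{-\kappa}$, and

$$
|\widehat F^r-F^r|\le r2^{2-r}H\,|\widehat F-F|\le2H\,|\widehat F-F|.
$$

This range contributes at most $Cn^{-\kappa}\le C\varepsilon_0$.

For $-2M^2<y<0$, put $b_1=(nr)^{-1/(2\beta+d)}$ and $Z=(n\theta)^{-1}\sum_iL_{b_1}(X_i)\mathbb 1\{Y_i>y\}$. Estimate $F(y)^r=1-\phi(S(y))$ by $1-\phi(\lambda Z)$, which does not involve $\theta$. We have $|\mathbb EZ-S(y)|\le Cb_1^\beta$ and $\operatorname{Var}Z\le C\,\mathbb EZ/(nb_1^d)$. Applying (A.7) with $u=\mathbb EZ$ and then with $u=Z$, we get

$$
\mathbb E|\phi(\lambda Z)-\phi(S(y))|\le Crb_1^\beta+C\sqrt{\frac r{nb_1^d}}+\mathbb E|\lambda-1|\le C\varepsilon_0.
$$

Integrating over this bounded range finishes the proof. ∎

**Proof of Corollary 2.** Part (i) is Lemma A.2 combined with Theorem 2. For fixed $r$ and $A$, monotone convergence in (A.6) gives, as $n\to\infty$,

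$$
\Lambda(Ak^{-\kappa})\uparrow r\int_0^\infty\min\{(y/A)^p,(y/A)^q\}\,h(y)\,dy.\tag{A.14}
$$

If $\int_0^\infty y^ph<\infty$, this limit is below $1$ for large $A$. Otherwise it is infinite for every $A$. Together with (i), this proves (ii).

If $\mu=\int_0^\infty y^qh<\infty$, then (A.6) is at most $1$ for $A=(r\mu)^{1/q}$. So $\varepsilon_{n,\tau}\le\mu^{1/q}\varepsilon_0$. Conversely, suppose that $\varepsilon_{n,\tau}\le C_1\varepsilon_0$ for all $n$ and all $r\ge2$. Taking $A=C_1r^{1/q}$ in (A.14) gives $\int_0^Ay^qh\le C_1^q$. Letting $r\to\infty$ proves (iii). ∎

**Proof of Corollary 3.** The implied constants may now depend on $h$. Put $m=1/\gamma$. If $k\le1$, then $\Psi_k(t)=t$ for $t\ge1$, and $\varepsilon_{n,\tau}\ge1$ by Lemma A.2. The equation $\Lambda=1$ then gives $r\varepsilon_{n,\tau}^{-m}\asymp1$.

Let $k\ge1$ and $A=k^\kappa\varepsilon_{n,\tau}$, so that $A\ge1$ by Lemma A.2. Substituting $y=Av$ in (A.6) gives $A^m\asymp r(I_++I_-)$, where

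$$
I_+=\int_1^\infty\min(k^\kappa v,v^p)\,v^{-1-m}dv,\qquad I_-=\int_{k^{-\kappa}}^1v^q\max(v,1/A)^{-1-m}dv.
$$

With $G=\min(A,k^\kappa)$, direct integration gives

$$
I_+\asymp\begin{cases}k^{1-m/p}&\text{if }m<p,\\ \log(ek)&\text{if }m=p,\\ 1&\text{if }m>p,\end{cases}\qquad
1+I_-\asymp\begin{cases}1&\text{if }m<q,\\ \log(eG)&\text{if }m=q,\\ G^{m-q}&\text{if }m>q.\end{cases}
$$

The three cases with $m<q$ follow at once from $R_{n,\tau}\asymp Ak^{-\kappa}$.

If $m=q$, then $A^q\asymp r\log(eG)$. This implies $\log(eA)\asymp\log(er)$, so $\log(eG)\asymp\log(e\min(r,k))$.

If $m>q$, then $\max\{A^q,\ A^mk^{-\kappa(m-q)}\}\asymp r$. Thus $A\asymp\min\{r^{1/q},\ r^\gamma k^{\kappa(1-q\gamma)}\}$, and the identity $\kappa q=\beta/d$ gives the last case. ∎
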